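# When do the eigenvalues of all unfoldings determine the CP rank of a fourth-order tensor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized N-D MDL detector estimates the CANDECOMP/PARAFAC (CP) rank from the eigenvalues of all unfoldings. For an $n\times n\times n\times n$ tensor it can report ranks up to $n^2-1$. We ask when the noise-free eigenvalues actually determine the complex CP rank. For fourth-order tensors with $R$ components and Gaussian factors, we locate a transition at $R$ of order $n$. If $R\le cn$, then with probability tending to one every tensor with the same eigenvalues has rank $R$. If $Cn\le R\le cn^2$, then with probability tending to one some tensor has exactly the same eigenvalues and rank at least $\max\{R+1,(R/n)^3/40\}$. Here $c$ and $C$ are absolute constants. Both statements follow from deterministic theorems. In the second range, we realize every sufficiently flat spectrum by a tensor of excess rank. Conversely, we prove that a fourth-order tensor has CP rank $R$ whenever its seven unfoldings all have rank $R$ and nearly equal nonzero eigenvalues. The tolerance does not depend on $R$ or on the dimensions.

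## 1. Introduction

Selecting the order of a CP model usually requires fitting several candidate models. Liu et al. [1] avoid this cost by applying the minimum description length (MDL) criterion to the eigenvalues of all single-mode and multi-mode unfoldings. For an $n\times n\times n\times n$ array, the multi-mode unfoldings extend the range of the estimate from $n-1$ to $n^2-1$.

Their consistency theorem concerns the largest rank of an unfolding, which is only a lower bound on the CP rank. Conditions for equality are left open in [1, Remark 4.5]. Equality holds for generic factors when $R\le n^2$, but a user who has not computed the factors cannot check this assumption. We therefore ask when the eigenvalues themselves guarantee equality.

We obtain two results for order four, the first order with multi-mode unfoldings. First, for $Cn\le R\le cn^2$, every sufficiently flat spectrum whose square unfoldings have rank $R$ belongs to a tensor of CP rank greater than $R$. If the nonzero eigenvalues are simple and $R$ is proportional to $n^2$, this CP rank can be of order $n^3$, the largest possible order. Second, if all seven unfoldings have rank $R$ and sufficiently flat spectra, then the CP rank is $R$.

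For the Gaussian factor model simulated in [1], the eigenvalues thus cease to certify the rank at $R$ of order $n$. No change of weights, penalty or selection rule can remove this limit. The tensors we construct are not generic, so this does not contradict the correctness of the detector on generic signals.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 gives the construction and its converse. Section 5 treats Gaussian factors, and Section 6 concludes.

## 2. Notations and data model

The CP rank of a tensor $\mathcal X$ is the least $R$ for which

$$\mathcal X=\sum_{r=1}^R a_r^{(1)}\circ\cdots\circ a_r^{(N)}. \tag{1}$$

It is always taken over $\mathbb C$, even when $\mathcal X$ is real. For a nonempty proper set $S$ of modes, $X_S$ is the unfolding whose rows are indexed by the modes in $S$. Its *eigenvalues* are those of $X_SX_S^{\mathrm H}$. All constants in $O(\cdot)$ are absolute.

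Up to transposition, an $n\times n\times n\times n$ tensor has four unfoldings of size $n\times n^3$ and three of size $n^2\times n^2$. The seven lists of eigenvalues have the same sum.

**Definition 2.1.** A *spectrum* consists of four nonnegative lists of length $n$ and three of length $n^2$, all with the same positive sum. It is *$(R,\varepsilon)$-flat* if each list of length $P$ has exactly $\min(R,P)$ nonzero entries, all between $1-\varepsilon$ and $1+\varepsilon$ times their mean. Two tensors of the same size are *isospectral* if corresponding unfoldings have the same eigenvalues.

## 3. Known relations between unfoldings and CP rank

### 3.1. Conditions on ranks

Unfolding ranks characterize border rank at most two [2] and certain border ranks in unbalanced formats [3]. For symmetric tensors, a theorem of Iarrobino and Kanev shows that, in a restricted range, the closure of the rank-$R$ tensors is one component of the set defined by the rank of the middle unfolding [4, Theorem 3.1.4]. These results concern closures or components. They do not certify the CP rank of a given tensor.

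### 3.2. Conditions on eigenvalues

Tensors with prescribed singular values have been studied for single-mode unfoldings [5] and for the nested unfoldings of a tensor train [6]. Here we prescribe all seven lists, including three from mutually crossing unfoldings. Choosing a sparse support to make Gram matrices diagonal is a known device from the study of moment polytopes [7].

The exactly flat case of our converse can be derived from results in quantum information [8,9]. The new point is that a fixed tolerance, independent of the dimensions, still forces an exact decomposition. Our proof uses an inequality of the type in the reduction criterion [10] and a purity average in the spirit of [11]. It alternates enlargement with error reduction, a strategy also used by Kitaev [12] for approximate operator algebras.

## 4. Proposed construction and its converse

**Theorem 4.1.** *There are absolute constants $\varepsilon_1,c_1,C_1>0$ with the following property. If $C_1n\le R\le c_1n^2$, every $(R,\varepsilon_1)$-flat spectrum is the spectrum of a real $n\times n\times n\times n$ tensor of CP rank at least $R+1$. If the nonzero entries within each list are distinct, the tensor can be chosen with CP rank at least*

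$$\max\{R+1,\ (R/n)^3/40\}.$$

We prove this in Sections 4.1–4.3. The support is chosen so that every eigenvalue is a sum of squared entries. Matching the spectrum then becomes a flow problem.

### 4.1. The support

Write $R=6M+r_0$ with $0\le r_0\le5$. Fix 21 positive integers, each more than five times the preceding one. Arrange them as six triples $S_{ij}$, $1\le i<j\le4$, and three numbers $s_1,s_2,s_3$. We require the differences within each triple to generate $\mathbb Z$. To achieve this, choose the third member congruent to the first plus one, modulo the difference of the first two. Let $L$ be three times the largest number.

Form a graph with nodes $(i,x)$, where $i\in\{1,2,3,4\}$ is the *part* and $x\in\mathbb Z_M$. It has two kinds of edges.

- *Regular edges* join $(i,x)$ to $(j,x+s)$ for $i<j$ and $s\in S_{ij}$.
- *Extra edges* lead from $(4,x)$ to $(j,x+s_j)$ for $0\le x<r_0$ and $j\le3$.

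Let $E_{ij}$ be the set of edges between parts $i$ and $j$. Then $|E_{ij}|+|E_{kl}|=R$ whenever $\{i,j,k,l\}=\{1,2,3,4\}$.

Signed sums of at most three distinct chosen integers are all different. Since $M>2L$ for large $C_1$, we obtain the following property.

**(G)** Two nodes are joined by at most one path that visits no part twice.

The *out-neighbors* of a node $v$ are its regular neighbors and the heads of the extra edges leaving it. There are $d_v\in\{3,4\}$ of them in each other part, and we index them by $\mathbb Z_{d_v}$. A *claw* consists of a center $v$ and one out-neighbor from each other part, with indices summing to zero. These three nodes are its *leaves*. By (G), two leaves of a claw are not adjacent and determine the center. They then determine the claw.

We next map each part to the $n$ available coordinates. Put $q=\lceil M/n\rceil$ and $M_0=(q-2)n$. For $0\le x<M$, define

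$$\sigma(x)=\begin{cases}x,&x<M_0,\\ M_0+\lfloor 2n(x-M_0)/(M-M_0)\rfloor,&x\ge M_0.\end{cases}$$

The map $\sigma$ is injective, and its cyclic increments in $\mathbb Z_{qn}$ are 1 or 2. Call $\lfloor\sigma(x)/n\rfloor$ the *row* of $x$. The *color* of $(i,x)$ is

$$\phi_i(x)=\sigma(x)+b(3i+1)\lfloor\sigma(x)/n\rfloor \pmod n,\qquad b=4L+1. \tag{2}$$

Each of the first $q-2$ rows uses every color once, in cyclic order. The other two rows are spread evenly. Hence every cyclic interval $J$ of colors receives $|J|M/n+O(1)$ nodes from each part.

**Lemma 4.1.** *Let $C_1$ be large and $c_1$ small. For $i<j$, the map $(x,y)\mapsto(\phi_i(x),\phi_j(y))$ is injective on pairs at cyclic distance at most $L$.*

*Proof.* The rows $u,v$ of $x,y$ are equal or cyclically adjacent, and

$$\phi_j(y)-\phi_i(x)\equiv w+b\Delta\pmod n,\qquad |w|\le2L,\qquad \Delta=(3j+1)v-(3i+1)u.$$

We have $|w+b\Delta|\le14bq<n/2$, so the colors determine $\Delta$.

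If $v=u+e$ with $e\in\{0,\pm1\}$, then $\Delta=3(j-i)u+(3j+1)e$. Reduction modulo 3 determines $e$, and then $u$ is determined. These values of $\Delta$ lie in $[-13,\,3(j-i)(q-1)+13]$. The remaining pairs $(u,v)=(q-1,0)$ and $(0,q-1)$ give values below and above this interval, respectively, when $q\ge5$.

Thus both rows are determined. A row and a color determine a node within its part. ∎

Through its four colors, each claw gives a position in an $n\times n\times n\times n$ array. By Lemma 4.1, two such positions agree in two coordinates only if the claws share the corresponding two nodes.

### 4.2. The entries

Scale the spectrum so that every list sums to $R$.

**Placing the eigenvalues.** A list with sum zero and entries in $[-\beta,\beta]$ can be ordered with all partial sums in $[-\beta,\beta]$: always append an entry whose sign opposes the current sum. Order the nonzero entries of each eigenvalue list in this way, after subtracting their mean.

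Assign the $R$ eigenvalues for $ij|kl$ to the edges of $E_{ij}\cup E_{kl}$. Give a consecutive stretch of length $M$ to each of the six regular offsets, in order of $x$, and give the rest to the extra edges. Let $\lambda_e$ be the value on edge $e$. Assign the mode-$i$ eigenvalues to the colors $z\in\mathbb Z_n$ in order, and call them $\ell_{i,z}$.

Call a sequence on $\mathbb Z_M$ *balanced* if its sum over every cyclic interval is $O(\varepsilon_1+1/q)$. The sequence $\lambda_e-1$ is balanced along each regular offset.

Set $\bar\mu(v)=7$ if $v$ meets an extra edge, and $\bar\mu(v)=6$ otherwise. Let $\bar\ell_{i,z}$ be the sum of $\bar\mu$ over the nodes of color $z$ in part $i$. Define

$$\mu(i,x)=\bar\mu(i,x)+\mathbf 1_{\{x<M_0\}}\frac{\ell_{i,z}-\bar\ell_{i,z}}{q-2},\qquad z=\phi_i(x). \tag{3}$$

The sum of $\mu$ over color $z$ in part $i$ is then $\ell_{i,z}$.

The numerators in (3) sum to zero over all colors, and to $O(\varepsilon_1q+1)$ over a cyclic interval of colors. Complete rows therefore contribute zero to an interval sum of $\mu-\bar\mu$, and $\mu-\bar\mu$ is balanced in each part.

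**Splitting the edge values.** Put

$$t_v=\tfrac12\Big(\sum_{e\ni v}\lambda_e-\mu(v)\Big). \tag{4}$$

We seek numbers $m(v,u)$, for $u$ an out-neighbor of $v$, such that

$$m(v,u)+m(u,v)=\lambda_{uv},\qquad \sum_{u\text{ in part }j}m(v,u)=t_v \tag{5}$$

for every edge $uv$ and every part $j$ not containing $v$. An undefined value of $m$ is read as zero.

On an extra edge, set $m(v,u)=\lambda_{uv}$. On a regular edge, set $m(v,u)=\lambda_{uv}/2+g(v,u)$, where $g$ is antisymmetric. For each pair of parts $i,j$, condition (5) then prescribes the net outflow $f(v)$ of $g$ along the regular edges of $E_{ij}$.

These outflows sum to zero. Indeed, let $\Lambda_{ij}=\sum_{e\in E_{ij}}\lambda_e$, and let $\tau_i$ be the sum of $t_v$ over part $i$. By (4), $2\tau_i=\sum_{k\ne i}\Lambda_{ik}-R$. Complementary pairs satisfy $\Lambda_{ik}+\Lambda_{jl}=R$, so

$$\sum_v f(v)=\tau_i+\tau_j-\Lambda_{ij}=0.$$

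If $\lambda\equiv1$ and $\mu=\bar\mu$, then $t_v=3/2$ when $d_v=3$, $t_v=5/2$ when $d_v=4$, and $f=0$. In general, the restriction of $f$ to either part is thus a combination of boundedly many shifts of balanced sequences. It is therefore balanced.

List the nodes as $(i,0),(j,0),(i,1),(j,1),\ldots$. The differences in $S_{ij}$ generate $\mathbb Z$, so consecutive nodes are joined by paths of bounded length in the regular edges of $E_{ij}$. Choose these paths invariantly under translation. Send the $k$th partial sum of $f$ along the path from the $k$th node to the next. Each edge is used boundedly often, so this solves (5) with $g=O(\varepsilon_1+1/q)$.

**Weighting the claws.** Give a claw with center $v$ and leaves $u_1,u_2,u_3$ the weight

$$p=\frac{m(v,u_1)+m(v,u_2)+m(v,u_3)}{d_v}-\frac{2t_v}{d_v^2}. \tag{6}$$

For $\lambda\equiv1$ and $\mu=\bar\mu$, this is $1/6$ if $d_v=3$ and at least $1/16$ if $d_v=4$. All weights are therefore positive when $\varepsilon_1$ is small and $C_1$ is large. By (5), the claws with center $v$ and a given leaf $u$ have total weight $m(v,u)$.

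Let $\mathcal Y$ have the entry $\sqrt p$ at the position of each claw, and zeros elsewhere.

### 4.3. Eigenvalues and CP rank

*Proof of Theorem 4.1.* **Eigenvalues.** Consider the unfolding $ij|kl$. Every claw has an edge on one side of this partition. On the other side it has two leaves, which occur together in no other claw. After permuting rows and columns and deleting zero ones, the unfolding is a direct sum of single rows and single columns, one for each $e\in E_{ij}\cup E_{kl}$. By (5), the squared norm of this block is $\lambda_e$.

In the mode-$i$ unfolding, each column has at most one nonzero entry, because any three nodes of a claw include two leaves. The eigenvalues are therefore the squared row norms. The claws containing $v$ have total weight

$$t_v+\sum_u m(u,v)=\sum_{e\ni v}\lambda_e-2t_v=\mu(v).$$

Row $z$ thus has squared norm $\ell_{i,z}$. Hence $\mathcal Y$ has the prescribed spectrum.

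**Rank greater than $R$.** Suppose $\mathcal Y$ were a sum of $R$ rank-one tensors. The column space of $Y_{\{1,2\}}$ has dimension $R$, so it would be spanned by rank-one $n\times n$ matrices. It also has a basis with disjoint supports, indexed by $E_{12}\cup E_{34}$.

Fix a regular edge $uv$ with $u$ in part 3 and $v$ in part 4. Some rank-one matrix in the column space has a nonzero coefficient on the basis element for $uv$. Its support then contains the colors of a leaf pair $(y_1,y_2)$ of $u$ and of a leaf pair $(y_1',y_2')$ of $v$. The support of a rank-one matrix is a rectangle, so it also contains the colors of $(y_1,y_2')$.

However, $y_1,u,v,y_2'$ is a path through four distinct parts. By (G), its endpoints form neither an edge nor a leaf pair. By Lemma 4.1, the corresponding row of $Y_{\{1,2\}}$ is zero. This is a contradiction.

**The cubic bound.** Let $\mathcal L$ be the space of real tensors supported on the positions $(z_1,\ldots,z_4)$ with the following property: for some $i$, each of the three pairs $(z_i,z_j)$ is the color pair of an edge in $E_{ij}$.

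This space contains $\mathcal Y$. Each square unfolding of a member of $\mathcal L$ is supported on a total of $R$ rows and columns, so it has rank at most $R$. By Lemma 4.1, every color has at least $3(q-2)$ neighboring colors in each other part. Therefore

$$\dim\mathcal L\ge27n(q-2)^3.$$

Assume that the nonzero eigenvalues are simple. Near $\mathcal Y$, they define a smooth map from $\mathcal L$ to the subspace of $\mathbb R^{3R+4n}$ on which the seven sums agree. Keep the orderings and paths of Section 4.2 fixed. Formulas (3)–(6), followed by rescaling, then give a smooth local right inverse through $\mathcal Y$.

The map is thus a submersion at $\mathcal Y$. Its fiber contains a manifold of dimension at least $\dim\mathcal L-3R-4n$.

Tensors of CP rank at most $k$ lie in a complex variety of dimension at most $4nk$, whose real points have real dimension at most $4nk$. Some member of the fiber therefore has CP rank at least

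$$\frac{27n(q-2)^3-3R-4n}{4n}\ge\frac{(R/n)^3}{40}$$

for large $C_1$, since $q\ge(R-5)/(6n)$. Either this tensor or $\mathcal Y$ satisfies the final assertion. ∎

### 4.4. A certificate for the CP rank

**Theorem 4.2.** *There is an absolute constant $\varepsilon_2>0$ with the following property. Let $\mathcal X$ be a complex fourth-order tensor of any size. Suppose that each of its seven unfoldings has rank $R$, with nonzero eigenvalues between $1-\varepsilon_2$ and $1+\varepsilon_2$ times their mean. Then $\mathcal X$ has CP rank $R$.*

Appendix A contains the proof. In particular, for $R\le n$, an $(R,\varepsilon_2)$-flat spectrum determines the CP rank.

**Remark 4.1.** Some condition on the eigenvalues is necessary. Consider the sum of the four distinct permutations of $e_2\circ e_1\circ e_1\circ e_1$. Its nonzero eigenvalues are $(3,1)$ for each single mode and $(2,2)$ for each square unfolding. Its CP rank exceeds two, because the column space of a square unfolding contains only one rank-one matrix up to scale.

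The theorem also fails at order three. The alternating $3\times3\times3$ tensor has exactly flat spectra, but the span of its slices contains no rank-one matrix.

**Corollary 4.1.** *Let $N\ge4$. Suppose that every unfolding of an $N$th-order tensor with at least $\lfloor N/4\rfloor$ modes on each side satisfies the rank and eigenvalue conditions of Theorem 4.2. Then the tensor has CP rank $R$.*

*Proof.* Divide the modes into four groups $G_1,\ldots,G_4$, each of size at least $\lfloor N/4\rfloor$. Theorem 4.2 gives $R$ terms that factor across these groups. Each of the four factor matrices has full column rank.

Exchange a mode $i\in G_1$ with a mode of $G_2$, obtaining groups $G_1',G_2'$, and apply the theorem again. Both decompositions decompose the third-order tensor with groups $G_1\cup G_2,G_3,G_4$. Such a decomposition is unique when its factor matrices have full column rank [13], so the terms coincide.

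Each term factors across both $G_1$ and $G_2'$, hence across their intersection $\{i\}$. The same argument applies to every mode. ∎

## 5. Results for Gaussian factor matrices

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal X$ be given by (1) with $N=4$ and independent standard Gaussian vectors $a_r^{(i)}\in\mathbb R^n$. Let $n\to\infty$ and $R=R(n)$.*

*(a) If $1\le R\le cn$, then with probability tending to one every tensor isospectral to $\mathcal X$ has CP rank $R$.*

*(b) If $Cn\le R\le cn^2$, then with probability tending to one $\mathcal X$ has CP rank $R$ and is isospectral to a real tensor of CP rank at least $\max\{R+1,(R/n)^3/40\}$.*

*Proof.* Let $B_S$ have columns $\bigotimes_{i\in S}(a_r^{(i)}/\sqrt n)$, and put $\Gamma_S=B_S^{\mathrm T}B_S$. Then $X_S=n^2B_SB_{S^c}^{\mathrm T}$, and $\Gamma_S$ is the entrywise product of the $\Gamma_i$ with $i\in S$. We use two published estimates.

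- The singular values of a standard Gaussian $p\times k$ matrix, $p\ge k$, are within $\sqrt k+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [14].
- Let a $p\times k$ matrix $Z$, $k\le p$, have independent centered columns $z_r$ whose projections on unit vectors have uniformly bounded subexponential norm. Suppose $k\to\infty$ and $\max_r|\|z_r\|^2/p-1|\to0$ in probability. With probability tending to one, $\|Z^{\mathrm T}Z/p-I\|\le C'\sqrt{k/p}\log(ep/k)+o(1)$, where $C'$ depends only on the subexponential bound. This is the restricted isometry theorem of [15] with sparsity $k$.

(a) For small $c$, the first estimate makes every $\Gamma_i$ as close to $I$ in spectral norm as desired. The same holds for $\Gamma_S$, which is a principal submatrix of their Kronecker product. The spectrum is therefore $(R,\varepsilon_2)$-flat, and Theorem 4.2 applies to every tensor having it.

(b) A unit projection of $a_r^{(i)}\otimes a_r^{(j)}$ is distributed as $\sum_k\beta_kg_kg_k'$, with independent standard Gaussians and $\sum\beta_k^2=1$. It therefore has bounded subexponential norm. All the ratios $\|a_r^{(i)}\|^2/n$ tend uniformly to one in probability.

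For small $c$, the second estimate makes every $\Gamma_{ij}$ as close to $I$ as desired. The Schur product theorem gives the same conclusion for $\Gamma_{ijk}$. For large $C$, the first estimate makes $(n/R)B_iB_i^{\mathrm T}$ close to $I$. Hence the spectrum is $(R,\varepsilon_1)$-flat, and $\mathcal X$ has CP rank $R$.

For each unfolding with $P$ rows, the discriminant of its $\min(R,P)$ leading eigenvalues is a polynomial in the factors. It is not identically zero: coordinate tensors with distinct positive weights make that unfolding diagonal with simple nonzero eigenvalues. Thus all nonzero eigenvalues are simple almost surely, and Theorem 4.1 applies. ∎

## 6. Conclusion

For fourth-order tensors with Gaussian factors, the eigenvalues of all unfoldings certify the CP rank, with probability tending to one, up to a constant times $n$. Between a larger constant times $n$ and a constant times $n^2$, they fail to do so with probability tending to one. In the latter range, the multi-mode eigenvalues give the correct rank only under a further assumption on the tensor, such as genericity of its factors.

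The best constants remain open. For orders above four, Corollary 4.1 gives a sufficient condition, but we have not proved a matching limit.

## Appendix A. Proof of Theorem 4.2

We fit as many nearly orthogonal rank-one terms as possible. The rank conditions control the residual, and a nonzero residual yields one more term.

### A.1. Preliminaries

Regard the tensor as a vector $X\in V_1\otimes\cdots\otimes V_4$, where $V_i$ is the $R$-dimensional column space in mode $i$. Scale it so that all nonzero eigenvalues lie in $[1-\delta^2,1]$, where $\delta=\sqrt{2\varepsilon_2}$. We take $\delta$ sufficiently small. Below, $C$ denotes a varying absolute constant.

Write $V_S=\bigotimes_{i\in S}V_i$ and $\rho_S=X_SX_S^{\mathrm H}$. Let $\Pi_S$ project onto the range of $\rho_S$. Operators on $V_S$ act as the identity on other modes, and $\operatorname{tr}_i$ is the partial trace over mode $i$. For $u\in V_S$, let $X(u)\in V_{S^c}$ be the contraction of $X$ with $\bar u$.

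The norm $\|\cdot\|$ is Euclidean for tensors and spectral for operators. We have

$$(1-\delta^2)\Pi_S\preceq\rho_S\preceq\Pi_S,\qquad \|X(u)\|\le\|u\|,\qquad \|ZX\|\le\|Z\|_F$$

for every operator $Z$ on $V_S$, with $\|Z\|_F$ computed on $V_S$.

For $W\succeq0$ on $V_i$ and $i\notin S$, define $A_S^W=\operatorname{tr}_i(W\rho_{S\cup\{i\}})\succeq0$. Then

$$\operatorname{tr}(ZA_S^W)=\langle WX,ZX\rangle,\qquad \operatorname{tr}A_S^W\le\operatorname{tr}W,\qquad \|A_S^W\|_F\le\|W\|_F. \tag{A.1}$$

We omit the superscript when $W$ is clear.

**Lemma A.1.** *For distinct $j,k\ne i$,*

$$\|A_{jk}\|_F=(1+O(\delta^2))\|A_j\|_F,\qquad \|A_jX-A_{jk}X\|\le2\delta\|A_j\|_F.$$

*Proof.* Put $\kappa=(1-\delta^2)^{-1}$. Since $\rho_{ijk}\preceq\Pi_{ij}\otimes I\preceq\kappa\rho_{ij}\otimes I$, we have $A_{jk}\preceq\kappa A_j\otimes I$. Also $\operatorname{tr}_kA_{jk}=A_j$ and $\operatorname{tr}_k\Pi_{jk}\preceq\kappa I$. It follows that

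$$\|A_{jk}\|_F^2\le\kappa\|A_j\|_F^2,\qquad \|A_j\Pi_{jk}\|_F^2\le\kappa\|A_j\|_F^2,\qquad \langle A_j\Pi_{jk},A_{jk}\rangle=\|A_j\|_F^2.$$

The first assertion follows by Cauchy–Schwarz. Moreover, $\|A_j\Pi_{jk}-A_{jk}\|_F^2\le2(\kappa-1)\|A_j\|_F^2$. Applying this operator to $X$ proves the second. ∎

### A.2. Fitting rank-one terms

A *peak* is a tuple of unit vectors $x_i\in V_i$ with

$$\langle x_1\otimes x_2\otimes x_3\otimes x_4,X\rangle\ge1-51\delta^2.$$

Writing $x_S=\bigotimes_{i\in S}x_i$, we have $X(x_S)=x_{S^c}+O(\delta)$ for every nonempty proper $S$.

Fix peaks $(x_{ri})_i$, $r=1,\ldots,K$. For unit vectors $a_{ri}\in V_i$, let $F_S$ have columns $a_{rS}$. Let $\eta(a)$ be the least $\eta\ge0$ such that $\|F_i\|^2\le1+\eta$ and $\sin\angle(a_{ri},x_{ri})\le\eta$ for all $r,i$. With $\eta=\eta(a)$,

$$\sum_{s\ne r}|\langle a_{ri},a_{si}\rangle|^2\le\eta,\qquad \|F_S^{\mathrm H}F_S-I\|\le\eta^{|S|/2}\quad(|S|\ge2). \tag{A.2}$$

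The first bound follows from $\|F_i^{\mathrm H}a_{ri}\|^2\le1+\eta$. The second follows by applying Cauchy–Schwarz to the absolute row sums.

Call the list of peaks *admissible* if some $a$ has $\eta(a)\le\eta_0$. Here $\eta_0$ is a small absolute constant, fixed before $\delta$.

**Lemma A.2.** *For an admissible list there is $D=\sum_{r=1}^Kc_r\,a_{r1}\otimes\cdots\otimes a_{r4}$ with $\eta(a)=O(\delta)$ and positive $c_r=1+O(\delta)$ such that*

$$X(a_{rS})=a_{rS^c}+O(\delta)\quad(1\le|S|\le3),\qquad (X-D)(a_{rS})=0\quad(|S|=3). \tag{A.3}$$

*Proof.* Minimize $\|X-D\|$ over all coefficients and all $a$ with $\eta(a)\le\eta_0$. The minimum is attained by compactness and (A.2). Let $\eta=\eta(a)$ at a minimizer.

Let $B$ have columns $X(a_{r,234})$, and put $G=F_{234}^{\mathrm H}F_{234}$. With modes 2, 3 and 4 fixed, the unique unconstrained least-squares value of $F_1\operatorname{diag}(c)$ is $H=B(G^{\mathrm T})^{-1}$. By (A.2),

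$$\|B\|\le1+\eta^{3/2},\qquad \|H-B\|=O(\eta^{3/2}).$$

Split each $a_{ri}$ into its components parallel and perpendicular to $x_{ri}$. In $X(a_{r,234})$, terms involving both kinds of component are $O(\delta)$. The term involving only perpendicular components has norm at most $\eta^3$. Thus

$$X(a_{r,234})=\theta_rx_{r1}+O(\delta+\eta^3),\qquad |\theta_r|=1+O(\eta^2).$$

The normalized columns of $H$ therefore satisfy the two mode-1 constraints with $\eta$ replaced by $C(\delta+\eta^{3/2})$.

Choose $\eta_0$ so that $C\sqrt{\eta_0}\le1/2$, and then take $C\delta\le\eta_0/2$. The least-squares solution is feasible, so it equals $F_1\operatorname{diag}(c)$. The same argument applies in every mode.

This proves the second part of (A.3). It also gives $\eta\le C(\delta+\eta^{3/2})$, whence $\eta\le2C\delta$ and $|c_r|=1+O(\delta)$. Absorb phases so that $c_r>0$. The first part of (A.3) holds up to a phase depending only on $r$, by the peak property. That phase is $1+O(\delta)$ because $\|H-B\|=O(\delta)$. ∎

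The empty list is admissible, and every admissible list has $K=\|F_1\|_F^2\le(1+\eta_0)R$. Choose one of maximum length, and take $D$ from Lemma A.2. Put

$$E=X-D,\qquad t=R-K.$$

**Lemma A.3.** *We have $t\ge0$ and $\|E\|^2\le(1+C\delta)t$.*

*Proof.* For $|S|=2$, let $J_S$ project onto the range of $F_S$, and put $J_S^\perp=I-J_S$. Define

$$h=\max_{|S|=2}\sum_r\|E(a_{rS})\|^2.$$

By (A.2), $\|J_SE\|^2\le2h$ and $D_SD_S^{\mathrm H}\succeq J_S/2$. Since $(I-\Pi_S)D=-(I-\Pi_S)J_{S^c}E$, we obtain $\operatorname{tr}((I-\Pi_S)J_S)\le4h$. The projections $\Pi_S$ and $J_S$ have ranks $R$ and $K$, so

$$0\le\|J_S^\perp\Pi_S\|_F^2\le t+4h.$$

Consequently,

$$\|E\|^2=\|J_S^\perp X\|^2+\|J_SE\|^2\le t+6h. \tag{A.4}$$

Furthermore, the $S$-unfolding of $J_S^\perp J_{S^c}^\perp E=J_S^\perp J_{S^c}^\perp X$ has nuclear norm at most

$$\|J_S^\perp\Pi_S\|_F\,\|J_{S^c}^\perp\Pi_{S^c}\|_F\le t+4h. \tag{A.5}$$

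Relabel the modes so that $h$ is attained at $S=\{3,4\}$. Put

$$M_r=E(a_{r,34}),\qquad U=\sum_rM_r\otimes a_{r,34}.$$

Then $\langle U,E\rangle=h$. By (A.2) and (A.3), $\|M_r\|=O(\delta)$ and $M_r\in a_{r1}^\perp\otimes a_{r2}^\perp$.

We estimate this inner product in the crossing unfolding $13|24$. After reordering indices,

$$U_{13}=(F_3\otimes I)\operatorname{diag}(M_1,\ldots,M_K)(F_4\otimes I)^{\mathrm T},$$

so $\|U_{13}\|=O(\delta)$. Also,

$$U(a_{s,13})=\sum_{r\ne s}\langle a_{s3},a_{r3}\rangle\,M_r(a_{s1})\otimes a_{r4}.$$

Cauchy–Schwarz and (A.2) give

$$\sum_s\|U(a_{s,13})\|^2\le C\delta\sum_{r,s}\|M_r(a_{s1})\|^2\le C\delta h.$$

Hence $\|J_{13}U\|^2\le C\delta h$, and likewise $\|J_{24}U\|^2\le C\delta h$.

Now write $E=J_{13}^\perp J_{24}^\perp E+J_{13}E+J_{13}^\perp J_{24}E$. Using (A.5), we obtain

$$h\le C\delta(t+4h)+C\sqrt\delta\,h.$$

For small $\delta$, this implies $t\ge0$ and $h\le C\delta t$. Substitute in (A.4). ∎

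If $t=0$, then $X=D$ and the theorem follows. We assume $t>0$ and construct a longer admissible list.

### A.3. Finding one more term

Let $T_i$ be the spectral projection of $F_iF_i^{\mathrm H}$ for $[0,\delta]$, and put $Q_i=I-T_i$. Thus $\|T_iF_i\|^2\le\delta$ and $\delta Q_i\preceq F_iF_i^{\mathrm H}$.

**Lemma A.4.** *If $W=T_iWT_i\succeq0$ and $j\ne i$, then $\|Q_jA_j^W\|_F\le C\sqrt\delta\,\|W\|_F$.*

*Proof.* Take $i=4$, $j=1$ and $\|W\|_F=1$. Write $X(a_{r2})=a_{r,134}+e_r$, where $\|e_r\|=O(\delta)$. Then

$$d_r:=\langle a_{r2},A_2a_{r2}\rangle=\langle X(a_{r2}),WX(a_{r2})\rangle\le2\langle a_{r4},Wa_{r4}\rangle+C\delta\|We_r\|.$$

We have $\|F_4^{\mathrm H}WF_4\|_F\le\delta$ and

$$\sum_r\|We_r\|^2\le2\|F_2\|^2\|WX\|^2+2\|WF_4\|_F^2\le C.$$

Therefore $\sum_rd_r^2\le C\delta^2$.

Since $X(a_{r,34})=a_{r,12}+O(\delta)$,

$$(A_2X)(a_{r,234})=d_ra_{r1}+O(\delta\|A_2a_{r2}\|).$$

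The squared norms of these vectors sum to $O(\delta^2)$. By Lemma A.1 and (A.2), the same holds with $A_1$ in place of $A_2$. This says that $\|A_1B\|_F=O(\delta)$, where $B=F_1\operatorname{diag}(c)G^{\mathrm T}$ is the matrix from Lemma A.2.

Thus $\|A_1F_1\|_F=O(\delta)$. The inequality $\delta Q_1\preceq F_1F_1^{\mathrm H}$ completes the proof. ∎

Put $\gamma=\delta^{1/8}$. Call an operator $W$ on some $V_i$ *good* if

$$W=T_iWT_i\succeq0,\qquad \operatorname{tr}W=1,\qquad \|A_j^W\|_F\ge(1-\gamma)\|W\|_F\quad(j\ne i).$$

**Step 1: A good operator exists.** Let $N_i\preceq T_i$ project onto the orthogonal complement of the range of $F_i$. Its rank $t_i$ is at least $t$. Since $N_iX=N_iE$, Lemma A.3 gives

$$(1-\delta^2)t_i\le\|N_iE\|^2\le\|E\|^2\le(1+C\delta)t.$$

Thus $t_i\le(1+C\delta)t$ and $\|E-N_iE\|^2\le C\delta t$. For $j\ne4$, it follows that

$$\operatorname{tr}(N_jA_j^{N_4})=\|N_jN_4E\|^2\ge(1-C\delta)t.$$

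By Cauchy–Schwarz, $N_4/t_4$ is good.

**Step 2: Some good operator is nearly of rank one.** By compactness, choose a good $W$ maximizing $\pi=\|W\|_F^2$, over all four modes. Relabel so that it acts on $V_4$.

Let $\xi$ be a circular complex Gaussian vector with covariance $W$. Abbreviate $A_S^{\xi\xi^{\mathrm H}}$ to $A_S^\xi$. For an operator $Z$ on $V_1$ with $\|Z\|\le1$, the Gaussian fourth-moment formula gives

$$\mathbb E\operatorname{tr}\big(Z(A_1^\xi)^2\big)=\operatorname{tr}(ZA_1^2)+\operatorname{tr}(ZW\rho_{14}W\rho_{14}).$$

The definitions imply $\rho_{14}WX=A_{23}X$. The last term is therefore $\langle WX,ZA_{23}X\rangle$. Repeated use of Lemma A.1 gives $\|A_{23}X-A_1X\|=O(\delta\sqrt\pi)$. By (A.1),

$$\mathbb E\operatorname{tr}\big(Z(A_1^\xi)^2\big)=2\operatorname{tr}(ZA_1^2)+O(\delta\pi). \tag{A.6}$$

Apply (A.6) with $Z=I$ and $Z=Q_1$, and use Lemma A.4. Since $\mathbb E\|\xi\|^4=1+\pi$, homogeneity yields a unit vector $u$ with

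$$\|A_1^u\|_F^2-\delta^{-1/2}\|Q_1A_1^u\|_F^2\ge\frac{(2-C\gamma)\pi}{1+\pi}. \tag{A.7}$$

Set $W'=T_1A_1^uT_1$. Then $\operatorname{tr}W'\le1$, and (A.7) gives $\|W'-A_1^u\|_F\le2\delta^{1/4}\|A_1^u\|_F$. By Lemma A.1 and $\rho_1\succeq(1-\delta^2)I$,

$$\operatorname{tr}(A_2^uA_2^{W'})=\langle W'X,A_2^uX\rangle\ge(1-C\delta^{1/4})\|A_1^u\|_F^2.$$

Cauchy–Schwarz and Lemma A.1 now give $\|A_j^{W'}\|_F\ge(1-C\delta^{1/4})\|W'\|_F$, first for $j=2$ and then for $j=3,4$.

For small $\delta$, the operator $W'/\operatorname{tr}W'$ is therefore good. Maximality implies

$$\pi\ge\|W'\|_F^2\ge\frac{(2-C\gamma)\pi}{1+\pi},$$

so $\pi\ge1-C\gamma$.

**Step 3: The new peak.** For $j=1,2,3$, the operator $A_j^W$ has trace at most one and squared Frobenius norm at least $1-C\gamma$. Its top eigenvalue is at least $1-C\gamma\ge0.9$, and all others are at most $0.1$. Let $x_j$ be a top unit eigenvector and $P_j=x_jx_j^{\mathrm H}$.

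Expand $X$ in a product of eigenbases. The eigenvalue gap and Lemma A.1 give

$$\|(P_j-P_k)X\|\le\tfrac54\|(A_j-A_k)X\|\le5\delta.$$

Hence

$$\|P_1P_2P_3X\|^2\ge\|P_1X\|^2-2(5\delta)^2\ge1-51\delta^2.$$

With $x_4=X(x_{123})/\|X(x_{123})\|$, the tuple $(x_1,\ldots,x_4)$ is a peak.

Lemma A.4 gives $\|Q_jx_j\|=O(\sqrt\delta)$ for $j\le3$. For the fourth mode, $W\preceq T_4$ implies

$$\langle x_4,T_4x_4\rangle\ge\langle x_4,Wx_4\rangle=\langle x_1,A_1x_1\rangle+O(\delta)\ge1-C\gamma.$$

Thus $\|F_i^{\mathrm H}x_i\|=O(\sqrt\gamma)$ in every mode. Appending $x_i$ to $F_i$ gives a matrix of squared norm at most $1+C\sqrt\gamma\le1+\eta_0$.

The enlarged list is admissible, contradicting the maximality of $K$. Therefore $t=0$, and $X$ has CP rank $R$. ∎
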